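# Learning state preparation circuits with channels that forget their input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantum simulations start from a circuit that prepares a many-body ground state. Kim, Kim and Ranard showed that such a circuit can be learned in polynomial time for invertible states in any dimension, and for a class of long-range entangled states in two dimensions. We give a short proof of both results. Following Landau and Liu, we look for local channels that fix the state and whose composition forgets its input. Our observation is that forgetting can be enforced, whatever the state, by setting prescribed matrix elements of each channel to zero. The learner then maximizes a linear function over these channels, one block at a time. For invertible states, the existence of a solution follows from one formula and the pigeonhole principle.

## 1 Introduction

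A quantum computer can simulate a physical system only after it has prepared a suitable initial state. When copies of that state are available, one may hope to learn a preparation circuit from local measurements. The difficulty is that circuits fitted to overlapping regions need not agree with each other.

Huang et al. [1] overcame this for states $U|0\ldots0\rangle$, with $U$ a constant-depth circuit, in one and two dimensions. Kim, Kim and Ranard [2] treated every dimension and the larger class of *invertible* states. These satisfy
$$|\psi\rangle\otimes|\phi\rangle=U|0\ldots0\rangle \tag{1}$$
for an ancillary state $|\phi\rangle$ that the learner never sees. They also treated long-range entangled states, such as the toric code on a disk. Their circuits grow the state region by region, using the notion of local extendibility [3]. Hu et al. [4] carried this method over to mixed states.

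Independently, Landau and Liu [5] found a simpler argument for states $U|0\ldots0\rangle$ in any dimension. They search for a shallow circuit that returns a region to $|0\ldots0\rangle$, apply it, reset the region, and undo the circuit. Their theorem does not give the results of Ref. [2]. It uses order $n^4/\epsilon^4$ copies, relies on exhaustive search, and needs a shallow local inversion acting on the system alone. Eq. (1) does not supply such an inversion, and neither does the promise on long-range entangled states.

In this paper we keep the principle of Ref. [5] and replace its local inversions by linear constraints on a channel. This gives short proofs of the theorems of Ref. [2].

Section 2 states the results. Section 3 introduces the constraints, Section 4 shows that the two classes of states can satisfy them, and Section 5 assembles the algorithm. The main result, Theorem 1, does not use Sections 4.2 and 4.3.

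## 2 Summary of results

Below, to *learn a circuit* for $|\psi\rangle$ means to output, with probability at least $1-\delta$, a geometrically local circuit with ancillas that prepares $|\psi\rangle$ to trace distance $\epsilon$. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $n$, $1/\epsilon$ and $1/\delta$. Constants may depend on the dimension $k$.

**Theorem 1.** *Let $|\psi\rangle$ be an unknown $n$-qubit state satisfying Eq. (1), where $U$ is a geometrically local circuit of depth $d$ in $k$ dimensions. From $\widetilde{\mathcal O}(e^{\mathcal O(d^k)}n^2/\epsilon^2)$ copies, one can learn a circuit for $|\psi\rangle$*

1. *of depth $e^{\mathcal O(d^k)}$, in classical time $\widetilde{\mathcal O}(e^{\mathcal O(d^k)}n^3/\epsilon^2)$, or*
2. *of depth $(k+1)(3d+1)$, in additional time $\widetilde{\mathcal O}(n\,(2d)^{\mathcal O(d^{k+1})})$.*

**Theorem 2.** *Let $|\psi\rangle=U|\omega\rangle$ be an unknown $n$-qubit state on a square. Here $U$ is a geometrically local circuit of depth $d$, and $|\omega\rangle$ satisfies the extendibility conditions of Ref. [2], recalled in Section 4.2. From $\widetilde{\mathcal O}(e^{\mathcal O(d^2)}n^2/\epsilon^2)$ copies, one can learn a circuit for $|\psi\rangle$*

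1. *of depth $e^{\mathcal O(d^2)}\sqrt n$, in classical time $\widetilde{\mathcal O}(e^{\mathcal O(d^2)}n^3/\epsilon^2)$, or*
2. *of depth $\mathcal O(\sqrt n+d)$, in additional time $\widetilde{\mathcal O}(n\,(2d)^{\mathcal O(d^3)})$.*

The numbers of copies and the first options match the theorems in Section 5 of Ref. [2]. For the second options, Ref. [2] states depths $\mathcal O(kd)$ and $\mathcal O(d\sqrt n)$, and time $(n/\epsilon)^{\mathcal O(d^k)}$. For constant $d$, which is the setting of that paper, our time is $\widetilde{\mathcal O}(n^3/\epsilon^2)$, so our statements are stronger.

If $d$ grows with $n$, our time is still $(n/\epsilon)^{\mathcal O(d^k)}$ as long as $n/\epsilon\ge(2d)^d$. We do not claim that exponent beyond this range. The net searches of Refs. [2, 5] give the exponent $\mathcal O(d^{k+1})$, because a light cone contains that many gates (see [5, Theorem 4] and [6]). Our bound is never worse than that.

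### 2.1 Approach

If a channel fixes $|\psi\rangle$ and its output does not depend on its input, then it prepares $|\psi\rangle$. Landau and Liu [5] introduced this principle to the learning problem. Circuits of this kind also appear in finite-time dissipative stabilization [7].

We split the two requirements between the local channels as follows.

- Independence of the input follows from conditions of the form "the output on $Y$ depends only on the input on $X$." Such conditions are known as semicausality [8]. They are linear in the channel and do not involve the state, so we impose them exactly.
- Fixing the state is measured by the entanglement fidelity [9]. It is linear in the channel and depends only on a local density matrix, so we maximize it. Semidefinite programs with this objective are familiar from error correction [10].

It remains to show that each local problem has a solution. For invertible states we use the reset channel of Ref. [5], with a fresh copy of the ancillas supplied inside it. The learner need not recover $U$ or $|\phi\rangle$, since any other solution works equally well. The blocks come from $k+1$ diagonally shifted grids, a standard device in computational geometry [11].

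The proof of Theorem 1 in Ref. [2] uses extending maps, theorems on their stability under circuits, the semidefinite formulation and multiplicativity of the fidelity of recovery, and a decomposition into fattened cells. Our proof of Theorem 1 uses none of these, and it is the same in every dimension.

### 2.2 Notation and convention

The lattice $\Lambda$ is a box in $\mathbb Z^k$. Each site holds a bounded number of system qubits and ancillas, and the learner knows these bounds. A gate is any unitary on at most two qubits at equal or adjacent sites. Ancillas start in $|0\rangle$ and are discarded at the end. We write $X(r)$ for the sites within $\ell_\infty$-distance $r$ of $X$. Conjugation by a depth-$d$ circuit maps operators on $X$ to operators on $X(d)$.

We write $\psi=|\psi\rangle\langle\psi|$ and $\psi_Q$ for its marginal on $Q$. Errors are measured by the purified distance
$$P(\rho,\sigma)=\big(1-\|\sqrt\rho\sqrt\sigma\|_1^2\big)^{1/2}.$$
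It is a metric, contracts under channels, and bounds the trace distance from above. By Uhlmann's theorem, $\rho$ and $\sigma$ have purifications at distance $P(\rho,\sigma)$ [12].

We use four general-purpose subroutines. Ref. [2] also relies on the first three. The fourth replaces its net search.

- **Tomography** ([13, Corollary 1.10 and Proposition 2.31], amplified by repetition). An $m$-qubit state can be estimated to purified distance $\eta$, with failure probability $\delta$, by measuring $2^{\mathcal O(m)}\eta^{-2}\,\mathrm{polylog}(1/\eta\delta)$ copies one at a time. The classical time is of the same order. We round the estimate to a density matrix with entries of $\mathcal O(m+\log(1/\eta))$ bits.
- **Semidefinite programming** [14]. Suppose a rational linear matrix inequality defines a set that contains a given ball of radius $r$ and lies in one of radius $R$. A point of the set that maximizes a rational linear function to within $\gamma$ can be found in time polynomial in the input size and $\log(R/r\gamma)$.
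- **Compilation** [15]. A channel inside a box of $m$ qubits has an exact circuit of $2^{\mathcal O(m)}$ gates in that box, with two ancillas per qubit acted on. The circuit can be computed to operator-norm error $\eta$ in time $2^{\mathcal O(m)}\mathrm{polylog}(1/\eta)$.
- **Real feasibility** [16]. Consider $s$ polynomial equations and inequalities of degree at most $\Delta\ge2$ in $v$ real variables, with $b$-bit integer coefficients. Their solvability can be decided in time $(s\Delta)^{\mathcal O(v)}\mathrm{poly}(b)$.

## 3 Channels that forget their input

### 3.1 Schedules

**Definition 1.** A channel *carries $X$ to $Y$* if its adjoint maps every operator supported on $Y$ to an operator supported on $X$.

In other words, the output on $Y$ depends only on the input on $X$. The property survives enlarging $X$ or shrinking $Y$. Carrying $X$ to $Y$ and then $Y$ to $Z$ carries $X$ to $Z$. We need two more rules.

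- **(R1)** A channel that acts on $Q$ and carries $X$ to $Y$ also carries $X\cap Q$ to $Y\cap Q$.
- **(R2)** Suppose disjoint sets $Q$ cover $Y\setminus X$, and a channel on each $Q$ carries $X\cap Q$ to $Y\cap Q$. Then their tensor product carries $X$ to $Y$.

The first holds because the adjoint maps operators on $Q$ to operators on $Q$. The second is immediate for product operators, which span all operators on $Y$.

**Definition 2.** A *schedule* consists of sets $\varnothing=X_0,X_1,\ldots,X_T=\Lambda$ and, for each round $t$, a family of disjoint *blocks* covering $X_t\setminus X_{t-1}$. A channel on a block $Q$ of round $t$ is *admissible* if it carries $X_{t-1}\cap Q$ to $X_t\cap Q$. An admissible channel that fixes $\psi$ is a *witness* for the block.

The sets $X_t$ need not be nested.

**Lemma 1.** *Choose any admissible channel $\mathcal R_Q$ for each block, and let $\mathcal W$ apply them round by round. Then*
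$$P\big(\mathcal W(|0\ldots0\rangle\langle0\ldots0|),\psi\big)\le\sum_Q P(\mathcal R_Q(\psi),\psi).$$

*Proof.* By (R2), $\mathcal W$ carries $\varnothing$ to $\Lambda$. Its output is therefore independent of its input, and we may replace the input by $\psi$. Now apply
$$P(\mathcal R(\sigma),\psi)\le P(\sigma,\psi)+P(\mathcal R(\psi),\psi)$$
once for each block. ∎

### 3.2 Learning an admissible channel

**Lemma 2.** *Let $Q$ be a block that has a witness and lies in a box of $m$ qubits. Suppose we are given $\hat\rho$ with $P(\hat\rho,\psi_Q)\le\eta$. Then we can compute, to operator-norm error $\eta$, a circuit for an admissible channel $\mathcal R$ with $P(\mathcal R(\psi),\psi)\le5\eta$.*

1. *Depth $2^{\mathcal O(m)}$ is achieved in time $2^{\mathcal O(m)}\mathrm{polylog}(1/\eta)$.*
2. *If some witness has a depth-$h$ circuit on $Q$ with $\mathcal O(1)$ ancillas per site, then depth $h$ is achieved in time $M^{\mathcal O(M)}\mathrm{polylog}(1/\eta)$, where $M=2mh$.*

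*Proof.* For a channel $\mathcal R$ with Kraus operators $K_a$ and any purification $\chi$ of $\rho$,
$$1-P(\mathcal R(\chi),\chi)^2=\langle\chi|\mathcal R(\chi)|\chi\rangle=\sum_a|\mathrm{Tr}\,\rho K_a|^2=:f_\rho(\mathcal R).$$
This is linear in $\mathcal R$. By Uhlmann's theorem, contractivity and the triangle inequality, replacing $\psi_Q$ by $\hat\rho$ changes $\sqrt{1-f_\rho}$ by at most $2\eta$. Hence every witness has $f_{\hat\rho}\ge1-4\eta^2$, and it suffices to find an admissible channel with
$$f_{\hat\rho}(\mathcal R)\ge1-9\eta^2. \tag{2}$$

(1) Use the coordinates $r_{\sigma\tau}=\mathrm{Tr}[\sigma\mathcal R(\tau)]/\mathrm{Tr}\,\mathbb 1\in[-1,1]$, where $\sigma,\tau$ are Pauli operators on $Q$. Trace preservation fixes the coordinates with $\sigma=\mathbb 1$. Carrying $X$ to $Y$ says that
$$r_{\sigma\tau}=0\quad\text{whenever $\sigma$ is supported on $Y$ and $\tau$ is not supported on $X$.} \tag{3}$$
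Complete positivity says that $\sum r_{\sigma\tau}\,\sigma\otimes\tau^{\mathsf T}\ge0$. This holds whenever the free coordinates are all at most $16^{-m}$ in absolute value, so the feasible set contains a known ball. Maximize $f_{\hat\rho}$ to within $\eta^2$ by semidefinite programming, and compile the result.

(2) There are $2^{\mathcal O(M)}$ ways to place the gates of such a circuit. For each of them, take the real and imaginary parts of the gate entries as $\mathcal O(M)$ variables in $[-1,1]$. Unitarity and Eq. (3) are polynomial equations of degree $\mathcal O(M)$, and summing squares merges them into one. Add the inequality (2). This system can be written out and decided within the stated time, and it is solvable for the placement used by the witness.

For a solvable placement, repeatedly halve the range of each variable, keeping a half in which the system stays solvable. After $\mathcal O(M\log(M/\eta))$ feasibility tests, we know every gate of an exact solution to within a small multiple of $\eta/M$. Output the nearest unitaries. ∎

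## 4 Schedules for quantum phases of matter

### 4.1 Invertible states

**Lemma 3.** *There is a schedule, depending only on $\Lambda$ and $d$, with $k+1$ rounds whose blocks are boxes of side $\mathcal O(d)$. For every state in Theorem 1, each block has a witness of depth $3d+1$ with $\mathcal O(1)$ ancillas per site.*

*Proof.* Put $L=7d(k+1)$. For each axis $i$ and integer $j$, call the hyperplane $x_i=jL+\frac12$ a *cut*, and give it the color in $\{1,\ldots,k+1\}$ congruent to $j$ modulo $k+1$. The blocks of round $t$ are the boxes into which the cuts of color $t$ divide $\Lambda$. Let
$$X_t=\{x\in\Lambda:\ \text{for every color } u>t,\ x \text{ is within } 3d(u-t) \text{ of a cut of color } u\}.$$
Then $X_{k+1}=\Lambda$. A site of $X_0$ would be within $3d(k+1)<L/2$ of cuts of all $k+1$ colors. Two of these cuts would be parallel, and hence at least $L$ apart. So $X_0=\varnothing$.

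For a block $Q$ of round $t$, let $Q^\circ$ be the set of sites whose $2d$-neighborhood lies in $Q$. Let $\mathcal Z$ reset all qubits at these sites, including ancillas, to $|0\rangle$. Define
$$\mathcal R(\sigma)=\mathrm{Tr}_{\rm anc}\Big[\,U\,\mathcal Z\big(U^\dagger(\sigma\otimes\phi)U\big)\,U^\dagger\Big]. \tag{4}$$

*It fixes $\psi$.* By Eq. (1), on input $\psi$ the reset is applied to $|0\ldots0\rangle$ and does nothing.

*It is a shallow circuit on $Q$.* The gates of $U$ and $U^\dagger$ cancel outside the light cone of $Q^\circ$, which lies in $Q^\circ(d)$. So only the marginal of $\phi$ on $Q^\circ(d)$ is needed. The gates of $U$ inside $Q^\circ(2d)\subseteq Q$ prepare this marginal on fresh qubits. The reset is one layer of swaps with fresh qubits. The total depth is $3d+1$.

*It is admissible.* Pulling an operator on $X_t$ back through $U$, $\mathcal Z$ and $U^\dagger$ gives an operator on $(X_t(d)\setminus Q^\circ)(d)$. Taking the expectation in $\phi$ does not enlarge the support. A site of $Q$ in this set is within $2d$ of $X_t$. It is also within $3d$ of $\Lambda\setminus Q$, and hence of a cut of color $t$. So it belongs to $X_{t-1}$, and (R1) applies. ∎

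The proof also works with periodic boundaries. On each axis, use a multiple of $k+1$ cuts spaced between $L$ and $2L$ apart, or no cuts if the axis is shorter than $(k+1)L$.

### 4.2 Long-range entangled states: setup

For disjoint regions $B,C,D,E$ with complement $A$, a pure state $\omega$ is *extendible* if some channel $\Phi$ from $BE$ to $BC$ satisfies $\Phi(\omega_{ABE})=\omega_{ABC}$. The promise of Ref. [2] is that this holds for sufficiently thick regions of bounded size, in the following arrangements:

- $C$ is a disk in the bulk, and its collar is divided into arcs $B,E,D,E$.
- $C$ is a half-disk on the boundary, and its collar is divided into arcs $B,E,D$.
- $C$ is either of these, and its whole collar is $B$.

Coarse-grain by a constant factor so that one site is thick enough and the side length is even. We may then take $\Lambda=\frac12\mathbb Z^2\cap[0,\ell)^2$, where $\ell=\Theta(\sqrt n)$ is an integer and $\ell\ge5$. We identify a subset of the plane with the sites it contains.

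We use the promise for only one shape. Given linear coordinates on the plane and $p\in\mathbb Z^2$, define a *tile* and its input and output parts by
$$Q_p=p+[0,5)^2,\qquad I_p=Q_p\setminus\big(p+[1,5)^2\big),\qquad J_p=p+[0,4)^2.$$
A state is *sweepable* in these coordinates if, for every $p$, some channel on $Q_p$ fixes it and carries $I_p$ to $J_p$.

**Lemma 4.** *The state $\omega$ is sweepable in the standard coordinates.*

*Proof.* Label the $10\times10$ sites of $Q_p$ as follows, so that $BE\subseteq I_p$ and $J_p\subseteq BC$.

```
D D D D D D D D D D
E C C C C C C C C D
B C C C C C C C C D     (seven rows like this one)
B B B B B B B B E D
```

A tile inside $\Lambda$ is in the first arrangement. A tile cut by the boundary is in the second or third, unless its $B$ is empty. In that case, set $C$ aside and recover it from its whole collar, using the third arrangement. The recovered global state is pure, so it is uncorrelated with the old $C$. Thus $\omega_{AC}=\omega_A\otimes\omega_C$ (as in [3, Definition 3.1]), and $\Phi$ can simply prepare $\omega_C$. So $\Phi$ exists for every tile.

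Now set aside $C$ and $D$ as $C'D'$, and apply an isometry from $BE$ to $BCF$ that dilates $\Phi$. On input $\omega$, this produces a purification of $\omega_{ABC}$. Since $\omega$ is another purification, some channel from $FC'D'$ to $DE$ turns it back into $\omega$. The composition acts on $Q_p$, fixes $\omega$, and carries $BE$ to $BC$. ∎

### 4.3 Long-range entangled states: circuit construction

We sweep diagonally across the square, much as dissipative encoders sweep excitations out of the toric code [17]. Inequalities between vectors are meant coordinatewise. Put
$$\pi(a,b)=(3a-2b,\ 3b-2a).$$
Round $t\in\mathbb Z$ consists of the tiles $Q_p$ with $p=\pi(a,b)$ for integers $a+b=t$. Let $X_t$ be the union, over these $p$, of the quadrants $\{x<p+(4,4)\}$.

**Lemma 5.** *In any linear coordinates, this gives a schedule whose number of rounds is the range of $x_1+x_2$ on $\Lambda$ plus $\mathcal O(1)$. A tile of round $t$ satisfies*
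$$I_p\subseteq X_{t-1},\qquad X_t\cap Q_p=J_p. \tag{5}$$
*Hence a sweepable state has a witness for every block.*

*Proof.* The points $p$ of one round differ by multiples of $(5,-5)$. So their tiles are disjoint, and $X_t\cap Q_p=J_p$.

The set $X_{t-1}$ contains the quadrants $\{x<p+(1,6)\}$ and $\{x<p+(6,1)\}$. These cover $I_p$, and they cover the part of $\{x<p+(4,4)\}$ outside $Q_p$. So the tiles of round $t$ cover $X_t\setminus X_{t-1}$.

Finally, $\{x_1+x_2<t+3\}\subseteq X_t\subseteq\{x_1+x_2<t+8\}$. This bounds the number of rounds needed to pass from $\varnothing$ to $\Lambda$. ∎

The next lemma absorbs $U$ by enlarging the tile. It takes the place of the stability theorems of Ref. [2] and of the passage to larger scales in Refs. [2, 3].

**Lemma 6.** *Let $s=2d+5$. The state $U|\omega\rangle$ is sweepable in the coordinates $y=\pi^{-1}(x)/s$. Each tile's channel has a circuit on that tile of depth $\mathcal O(d)$, with $\mathcal O(1)$ ancillas per site.*

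*Proof.* Take the schedule and witnesses for $\omega$ from Lemmas 4 and 5. Refer to the tile $Q_{\pi(g)}$ as "tile $g$", and describe sites by
$$z=\pi^{-1}(x)=\tfrac15(3x_1+2x_2,\ 2x_1+3x_2).$$
We use two facts.

- **(a)** If tile $g$ contains $z$, then $g\le z<g+(5,5)$. This holds because each $z_i$ is a weighted average of $x_1$ and $x_2$.
- **(b)** If tile $g$ overlaps a tile $g'$ of an earlier round, then $g'\le g$. Indeed, write $g-g'=(a,b)$. Overlap gives $\pi(a,b)\in(-5,5)^2$, so $|a-b|\le1$, while $a+b\ge1$.

Put $c=4s+d$ and $G=\{d,\ldots,c\}^2$. Let $\mathcal S$ apply the witnesses of the tiles in $G$, round by round. We claim that
$$\mathcal S\ \text{ carries }\ \{\min_i z_i<d+5\}\ \text{ to }\ \{\max_i z_i<c\}. \tag{6}$$

At any stage, call a site *good* if it lies in the output part of the latest tile of $G$ that has contained it. If there has been no such tile, call it good if $\min_i z_i<d+5$. By (R2), it suffices to check two things: the input part of each tile of $G$ is good just before its round, and every site with $\max_i z_i<c$ is good at the end.

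Consider a site $z\in X_t$. Sites enter the sets $X_t$ only through tiles. So the full schedule has a latest tile $g'$, up to round $t$, that contains $z$, and by Eq. (5) the site lies in its output part. *If $g'\le(c,c)$, then $z$ is good after round $t$.* This is clear if $g'\in G$. Otherwise $g'$ has a coordinate below $d$. Then no tile of $G$ has yet contained $z$, by (b), and $\min_i z_i<d+5$, by (a).

Both checks now follow. If $z$ is in the input part of a tile $g\in G$ of round $t+1$, then $z\in X_t$ by Eq. (5), and $g'\le g\le(c,c)$ by (b). If $\max_i z_i<c$ and $t$ is large, then $z\in X_t$, and $g'\le z\le(c,c)$ by (a). This proves Eq. (6).

The channel $\sigma\mapsto U\mathcal S(U^\dagger\sigma U)U^\dagger$ fixes $U|\omega\rangle$. Conjugation by $U$ spreads supports by at most $d$ in each $z_i$. Since $\mathcal S$ acts on $z\in[d,c+5)^2$, the new channel acts on $z\in[0,5s)^2$. By Eq. (6), it carries $\{\min_i z_i<s\}$ to $\{\max_i z_i<4s\}$. By (R1), it is the required channel for $p=0$ in the coordinates $y=z/s$. For any other $p$, translate $G$ by $sp$.

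Its circuit consists of $8s+1$ rounds of bounded-size channels, between two light cones of depth $d$. Each site lies in at most 25 tiles, which bounds the ancillas. ∎

## 5 Circuit learning algorithms

The algorithm estimates the density matrix of each block, applies Lemma 2, and outputs the resulting circuits in the order of the schedule.

**Proposition 7.** *Suppose a known schedule has $T$ rounds, the blocks of each round lie in disjoint boxes of at most $m$ qubits, and each site lies in $\mathcal O(1)$ blocks. If every block has a witness, then from $\widetilde{\mathcal O}(2^{\mathcal O(m)}n^2/\epsilon^2)$ copies one can learn a circuit for $|\psi\rangle$*

1. *of depth $2^{\mathcal O(m)}T$, in time $\widetilde{\mathcal O}(2^{\mathcal O(m)}n^3/\epsilon^2)$, or*
2. *of depth $hT$, in additional time $\widetilde{\mathcal O}(n\,(2mh)^{\mathcal O(mh)})$, if the witnesses have depth-$h$ circuits as in Lemma 2.*

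*Proof.* There are $N=\mathcal O(n)$ nonempty blocks. Put $\eta=\epsilon/(6N)$. Each block meets $\mathcal O(m)$ others, so the blocks split into $\mathcal O(m)$ classes of disjoint blocks. Run tomography on all blocks of a class using the same copies, with accuracy $\eta$ and failure probability $\delta/N$. Measuring other blocks does not change the statistics of a given block. By the union bound, all estimates are accurate with probability at least $1-\delta$.

Apply Lemma 2 to each block. By Lemma 1, the resulting channels prepare $\psi$ to within $5N\eta$. The finite precision of the circuits adds at most $N\eta$, for a total of $\epsilon$. Summing the costs over the blocks gives the stated times. ∎

*Proof of Theorem 1.* Apply Proposition 7 to the schedule of Lemma 3, with $T=k+1$, $m=\mathcal O(d^k)$ and $h=3d+1$. ∎

*Proof of Theorem 2.* Use the schedule of Lemma 5 in the coordinates $y$ of Lemma 6. Since $y_1+y_2=(x_1+x_2)/s$, it has $T=\mathcal O(\sqrt n/d+1)$ rounds. Its block $Q_p$ lies in the box $x\in s\pi(p)+(-10s,15s)^2$. The boxes of one round differ by multiples of $(25s,-25s)$, so they are disjoint. Each site lies in at most 25 blocks. Apply Proposition 7 with $m=\mathcal O(d^2)$ and $h=\mathcal O(d)$. ∎

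**Remark 1.** As in Ref. [2], the learner need not know $d$. Given accurate estimates, the error bound uses only admissibility and Eq. (2), both of which the learner can check. It can try $d=1,2,\ldots$, with failure probability $2^{-d}\delta$, and stop when every block passes.

**Remark 2.** In Theorem 1, the number of copies can be lowered to $\widetilde{\mathcal O}(e^{\mathcal O(d^k)}n/\epsilon^2)$. Let $\sigma=\mathcal W(\psi)$. Only $\mathcal O(1)$ of the learned channels affect the $d$-neighborhood of a given site, so there $\sigma$ is within purified distance $\mathcal O(\eta)$ of $\psi$. Measuring that site in $U^\dagger(\sigma\otimes\phi)U$ therefore gives a nonzero outcome with probability $\mathcal O(\eta^2)$. The union bound gives $1-\langle\psi|\sigma|\psi\rangle=\mathcal O(n\eta^2)$. So $\eta=\Theta(\epsilon/\sqrt n)$ suffices, provided the circuits are still computed to precision $\mathcal O(\epsilon/n)$.

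## 6 Discussion

The same learner serves both classes of states. The phase of matter enters only through the schedule: $k+1$ shifted grids for invertible states, and a diagonal sweep for long-range entangled ones. Any other class of pure states with witnesses on small blocks is covered by Proposition 7.

Two questions remain. First, our objective asks a channel to preserve a purification of its block, so the argument does not directly recover the mixed-state theorem of Ref. [4]. Second, for a quasi-local $U$, the channel in Eq. (4) would be only approximately local and admissible. Treating that case would require rounding it to an admissible channel.
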